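# The exact law of the Rao–Blackwellized Wang–Landau estimate of a normalizing constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé, Lartillot and Robert learn an intractable normalizing constant with a Wang–Landau recursion from which the label has been integrated out. We ask what this Rao–Blackwellization removes, and what error remains, when the step size does not vanish. For the continuous-time form of the recursion, both questions have exact answers. With any Markov kernels, the plain and Rao–Blackwellized algorithms can be coupled to follow the same trajectory, with estimates that differ by independent log-gamma variables. With exact simulation of the model, the Rao–Blackwellized algorithm is a stick-breaking construction of a tilted Dirichlet process, which gives the limit law of the whole estimated function. In that case the mean Kullback–Leibler error of the plug-in posterior on the particles is less than the step size, however poorly the particles overlap. For bounded energies, this accuracy is reached on time average after polynomially many iterations.

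## 1 Introduction

Consider a model $p_\theta(x)=e^{E(x,\theta)}/Z(\theta)$ in which $Z$ cannot be evaluated. Atchadé, Lartillot and Robert (2008), hereafter ALR, fix particles $\theta^{(1)},\dots,\theta^{(d)}$ and run a sampler on pairs $(X_n,I_n)$, where the label $I_n$ selects a particle. The sampler learns weights $c_n(i)$ that estimate $\log Z(\theta^{(i)})$ up to a constant, and these are plugged into the posterior. The plain Wang–Landau rule of Atchadé and Liu (2010) adds the step size to the weight of the current label. ALR instead share it among all labels according to their conditional probabilities.

Their convergence theorem requires vanishing steps. In their experiments, however, the steps in the final decreasing phase add up to less than $0.07$, shared among at least 100 weights. The weights are therefore learned almost entirely during stages of constant step size. This leads to our question. At a fixed step size, what is the law of the estimate, and how does it differ from that of the plain rule?

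Most existing results concern vanishing steps. Fort et al. (2015) prove convergence and a central limit theorem for Wang–Landau. Tan (2017) compares the asymptotic variances of the two rules, and Predescu et al. (2021) study the Rao–Blackwellized rule as iterated importance sampling. For a fixed step $\gamma$, Zhou and Bhatt (2005) argue that the error has order $\sqrt\gamma$, and Jacob and Ryder (2014) give conditions under which the histogram becomes flat in finite time.

The closest exact results concern self-repelling processes. Explicit invariant laws, under which position and bias are independent, are known for certain nearest-neighbour walks and diffusions (Tóth and Vető, 2011; Benaïm and Gauthier, 2017). Jourdain, Lelièvre and Zitt (2021) apply them to metadynamics, and Eberle and Lörler (2025) study convergence rates on the discrete circle. Our invariant law for the plain rule has the same product form. We know of no such result for the Rao–Blackwellized rule, whose increments depend on the current weights.

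We solve that rule in continuous time. It turns out to be the exact Bayesian filter of the plain rule, through the beta–gamma conjugacy that Smith and Miller (1986) used in state space models. It is also a modulated version of the stick-breaking chain of Feigin and Tweedie (1989) and Sethuraman (1994). The error bounds follow from these two facts.

Section 2 defines the algorithms and Section 3 states the results. Section 4 treats two examples, Section 5 concludes, and Section 6 contains all proofs.

## 2 Wang–Landau sampling with a non-vanishing step size

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. Let $E$ be real-valued, with $0<Z(\theta)=\int e^{E(x,\theta)}\lambda(dx)<\infty$. Fix $d\ge2$ particles and write
$$f_i=e^{E(\cdot,\theta^{(i)})},\quad z(i)=\log Z(\theta^{(i)}),\quad p_i=f_ie^{-z(i)},\quad \bar p=\frac1d\sum_ip_i,\quad \ell_i=\frac{p_i}{\bar p}.$$
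For $c\in\mathbb R^d$, put
$$r_i(x,c)=\frac{f_i(x)e^{-c(i)}}{\sum_jf_j(x)e^{-c(j)}} .$$
Under the uniform prior on the particles, $r(x,z)$ is the posterior given data $x$, and $r(x,c)$ is its plug-in approximation. Exponentials and logarithms of vectors are taken coordinatewise.

Fix $\gamma>0$ and set
$$a=1/\gamma,\qquad A=d/\gamma .$$
Throughout, each step size $\gamma_n$ is exponential with mean $\gamma$ and is drawn independently of the past. Let $P_1,\dots,P_d$ be Markov kernels on $\mathcal X$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Algorithm 2.1 (plain).** Given $(X_n,I_n,b_n)$:

1. Draw $X_{n+1}\sim P_{I_n}(X_n,\cdot)$.
2. Draw $I_{n+1}\sim r(X_{n+1},b_n)$.
3. Set $b_{n+1}=b_n+\gamma_ne_{I_{n+1}}$.

The ALR recursion replaces $e_{I_{n+1}}$ in Step 3 by its conditional mean $r(X_{n+1},b_n)$. This is an Euler step for the equation $\dot c=r(X_{n+1},c)$. We integrate that equation exactly.

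**Algorithm 2.2 (Rao–Blackwellized).** Given $(X_n,I_n,c_n)$:

1. Draw $X_{n+1}\sim P_{I_n}(X_n,\cdot)$.
2. Obtain $c_{n+1}$ by following $\dot c=r(X_{n+1},c)$ from $c_n$ for a time $\gamma_n$.
3. Draw $I_{n+1}\sim r(X_{n+1},c_{n+1})$.

Along this flow, $e^c$ moves on a straight line in the direction $f(X_{n+1})$, and $\sum_ic(i)$ grows at unit speed. Step 2 is therefore
$$e^{c_{n+1}}=e^{c_n}+T_{n+1}f(X_{n+1}),\qquad\text{where}\quad \sum_i\log\big(1+T_{n+1}f_i(X_{n+1})e^{-c_n(i)}\big)=\gamma_n. \tag{1}$$
It requires one scalar root. It also yields an estimate of the whole function $Z$, up to a constant factor, with no smoothing kernel:
$$\eta_n=\eta_0+\sum_{k=1}^nT_k\delta_{X_k},\qquad Z_n(\theta)=\int e^{E(x,\theta)}\eta_n(dx). \tag{2}$$
We take $\eta_0=0$ unless stated otherwise.

The next result bounds the difference between Algorithm 2.2 and the ALR recursion.

**Proposition 2.1.** *Let $(\tilde X_n,\tilde I_n,\tilde c_n)$ follow the ALR recursion with exponential steps, from the same initial state as Algorithm 2.2. For any kernels and any $n$, there is a coupling under which, with probability at least $1-\sqrt n\,\gamma(1+n\gamma)$,*
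$$(X_k,I_k)=(\tilde X_k,\tilde I_k)\quad\text{and}\quad\|c_k-\tilde c_k\|_\infty\le\tfrac18\sum_{l<k}\gamma_l^2\qquad\text{for all }k\le n.$$

Thus, as $\gamma\to0$, the two trajectories agree for $o(\gamma^{-4/3})$ iterations. The weights evolve on the shorter time scale $d/\gamma$.

## 3 Convergence analysis

The first theorem needs no assumption on the kernels.

**Theorem 3.1.** *Let $G=(G_1,\dots,G_d)$ have independent $\mathrm{Gamma}(a,1)$ coordinates, independent of $(X_0,I_0,c_0)$. Start Algorithm 2.2 from $(X_0,I_0,c_0)$ and Algorithm 2.1 from $(X_0,I_0,c_0-\log G)$. They can be coupled so that:*

1. *they generate the same sequence $\{(X_n,I_n)\}$;*
2. *for every $n$, conditionally on $\mathcal G_n=\sigma\{(X_k,I_k,c_k),\,k\le n\}$, the vector $e^{c_n-b_n}$ has the law of $G$.*

**Remark 3.1.**

1. The theorem gives $c_n=\mathbb E[b_n\mid\mathcal G_n]$ up to a constant. Integrating out one label at each step thus produces a conditional expectation of the entire adaptive estimate. In particular, $\mathbb E\,\varphi(c_n)\le\mathbb E\,\varphi(b_n)$ for every convex loss $\varphi\ge0$ that ignores additive constants.
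2. The variance of each estimated log-ratio is reduced by exactly $2\psi'(1/\gamma)$, where $\psi'$ is the trigamma function. This amount does not depend on the model, the kernels or $n$.
3. Apart from the initial perturbation, Rao–Blackwellization has no effect on exploration. Hitting times and the first flat-histogram time have the same law under both algorithms.

To identify the remaining error, we assume that the model is simulated exactly.

**(A1)** $P_i(x,\cdot)=p_i\lambda$ for all $i$ and $x$.

Weights matter only up to a constant. We write $[c]$ for the class of $c$ in $V=\mathbb R^d/\mathbb R\mathbf 1$, normed by $\operatorname{osc}(c)=\max c-\min c$. Our loss is the Kullback–Leibler error of the plug-in posterior, averaged over data from the prior predictive distribution:
$$\mathcal R(c)=\int \mathrm{KL}\big(r(x,z)\,\|\,r(x,c)\big)\,\bar p(x)\lambda(dx).$$
Up to sign and a constant, this is the population version of the reverse logistic log-likelihood of Geyer (1994).

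Let $U$ be the uniform law on the labels, and let $\mathcal D$ be the law of the Dirichlet process with parameter measure $A\bar p\lambda$. Define
$$\nu(db)\propto e^{-A\mathcal R(b)}\,db\quad\text{on }V,\qquad\qquad \Pi(dD)\propto\prod_{i=1}^dD(\ell_i)^{-a}\;\mathcal D(dD). \tag{3}$$
Finally, normalize (2) by setting $D_n=\bar p\,\eta_n/\eta_n(\bar p)$. We say that Algorithm 2.2 is *in equilibrium* if $(D_0,I_0)\sim\Pi\otimes U$, $\eta_0=D_0/\bar p$ and $e^{c_0(i)}=\eta_0(f_i)$.

**Theorem 3.2.** *Assume (A1). For every $\gamma>0$, both measures in (3) can be normalized, and the following hold.*

1. *From any initial state, $([b_n],I_n)$ converges in total variation to $\nu\otimes U$.*
2. *In equilibrium, $\{(D_n,I_n)\}$ is a stationary Markov chain, and $[c_n-\log G]\sim\nu$ for an independent $G$ as in Theorem 3.1.*
3. *Let $(D,I)\sim\Pi\otimes U$. From any initial state, and for any $g_1,\dots,g_k\in L^1(\bar p\lambda)$,*
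$$\big([c_n-z],\,I_n,\,D_n(g_1),\dots,D_n(g_k)\big)\ \Longrightarrow\ \big([\log D(\ell)],\,I,\,D(g_1),\dots,D(g_k)\big).$$

**Remark 3.2.**

1. Taking $g=p_\theta/\bar p$ gives the limit law of the estimated function, jointly at any finite set of parameter values:
$$\frac{Z_n(\theta)}{Z_n(\theta')}\ \Longrightarrow\ \frac{Z(\theta)}{Z(\theta')}\cdot\frac{D(p_\theta/\bar p)}{D(p_{\theta'}/\bar p)} .$$
2. The law $\Pi$ has a statistical meaning. Suppose $a$ is an integer, and replace $A\bar p\lambda$ by the counting measure of $a$ draws from each $p_i$. Then (3) is the Bayesian bootstrap posterior (Rubin, 1981) for the base measure in the biased sampling model of Vardi (1985) and Kong et al. (2003). The algorithm samples the population version of this posterior, with $1/\gamma$ draws per particle.

For the error bound we use the sum of Shtarkov (1987), maximized over base measures:
$$\mathcal S=\sup_\eta\int\max_i\frac{f_i}{\eta(f_i)}\,d\eta\ \le d .$$
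The supremum is over measures with $0<\eta(f_i)<\infty$ for all $i$.

**Theorem 3.3.** *Assume (A1). Then $\nu(\mathcal R)\le\gamma(d-1)/d$. For Algorithm 2.2 in equilibrium and $n\ge1$,*
$$\mathbb E\,\mathcal R(c_n)\ \le\ \gamma\Big(\mathbb E\sum_ir_i(X_n,c_n)^2-\frac1d\Big)\ \le\ \gamma\,\frac{\mathcal S-1}{d}\ <\ \gamma. \tag{4}$$

The first bound in (4) involves only probabilities that the algorithm already computes. No overlap between the $p_i$ is required. Overlap is not needed to reach this accuracy in polynomial time either, under the boundedness condition used by ALR.

**(A2)** The values $E(x,\theta^{(i)})$ lie in an interval of length $B$.

**Theorem 3.4.** *Assume (A1), (A2) and $\gamma\le1$. Start from $c_0=0$ and $b_0=-\log G$, and put $L=d(1+B)/\gamma$. There is a universal constant $C$ such that, for $0<\varepsilon<1$,*
$$\Big\|\frac1n\sum_{k<n}\mathrm{Law}([b_k],I_k)-\nu\otimes U\Big\|_{TV}\le\varepsilon\qquad\text{for all } n\ge(L/\varepsilon)^C,$$
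*and*
$$\frac1n\sum_{k<n}\mathbb E\,\mathcal R(c_k)\le\gamma\qquad\text{for all }n\ge L^C .$$

## 4 Examples

### 4.1 A single spin

Let $\mathcal X=\{-1,1\}$ with counting measure and $E(x,\theta)=\theta x$. Take the particles $\beta$ and $-\beta$, with $\beta>0$. Under $\nu$, the difference $v=b(1)-b(2)$ has density proportional to
$$(\cosh2\beta+\cosh v)^{-1/\gamma}.$$
Under $\Pi$, the variable $v=\log(D\{1\}/D\{-1\})$ has the same density, and
$$c(1)-c(2)=\log\frac{\cosh(\beta+v/2)}{\cosh(\beta-v/2)} .$$
The derivative of the right side is $\sinh2\beta/(\cosh2\beta+\cosh v)$. So for $\gamma=1$ the Rao–Blackwellized error is exactly uniform on $(-2\beta,2\beta)$. The plain error is this uniform variable plus an independent logistic variable.

For large $\beta$ the log-ratio is poorly estimated, yet the posterior satisfies (4). Moreover, with the weights frozen at their true values, the label switches with probability $1/(2\cosh^2\beta)$. That ideal chain needs time exponential in $\beta$, while the bound of Theorem 3.4 is polynomial.

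### 4.2 The Ising model

Let $\mathcal X$ be finite and $E(x,\theta)=\theta H(x)$, with particles anywhere in $[0,1]$. For a measure $\eta$, let $q_\theta$ be the probability vector proportional to $e^{\theta H}\eta$. Since $\max_\theta q_\theta\le q_0+\int_0^1(\partial_\theta q_\theta)_+\,d\theta$,
$$\sum_x\max_\theta q_\theta(x)\le1+\frac12\int_0^1\sqrt{\operatorname{Var}_{q_\theta}H}\,d\theta\le1+\frac12\sqrt{\max H-\min H}.$$
The last step uses Cauchy–Schwarz and $\int_0^1\operatorname{Var}_{q_\theta}H\,d\theta=q_1(H)-q_0(H)$.

For the $64\times64$ lattice studied by ALR, $H$ has range $16128$. Hence (4) gives
$$\mathbb E\,\mathcal R(c_n)\le64\,\gamma/d$$
for any number and placement of particles. For the plain rule, Laplace's method gives $\nu(\mathcal R)\sim\gamma(d-1)/(2d)$ as $\gamma\to0$. With many particles and small steps, Rao–Blackwellization therefore reduces the posterior error by a factor of order at least $d$.

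## 5 Conclusion

At a fixed mean step size, Rao–Blackwellization removes independent log-gamma noise from the weights and changes nothing else. With exact simulation, the remaining error is that of a tilted Dirichlet process.

The exact formulas rely on exponential steps, and we do not claim them for deterministic ones. Theorem 3.1 covers arbitrary MCMC kernels, but we have identified the limit laws only under (A1). The exponent in Theorem 3.4 has not been optimized.

## 6 Proofs

### 6.1 Proof of Proposition 2.1

Both $c_k$ and $\tilde c_k$ are deterministic functions of the path $(\gamma_l,X_{l+1},I_{l+1})_{l<k}$. We evaluate them on the same path.

The linearization of $\dot c=r(x,c)$ is $\dot h_i=r_i\sum_jr_j(h_j-h_i)$, under which $\|h\|_\infty$ does not increase. So the flow is non-expansive in the supremum norm. Also
$$|\ddot c(i)|=r_i\Big|\sum_jr_j(r_j-r_i)\Big|\le r_i(1-r_i)\le\tfrac14,$$
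so an Euler step of length $t$ has error at most $t^2/8$. By induction, $\|c_k-\tilde c_k\|_\infty\le\frac18\sum_{l<k}\gamma_l^2$.

The two path laws differ only in the conditional law of $I_{k+1}$, which is $r(X_{k+1},c_{k+1})$ for one and $r(X_{k+1},\tilde c_k)$ for the other. By Hoeffding's lemma, their divergence is at most $\operatorname{osc}(c_{k+1}-\tilde c_k)^2/8$. For $k<n$ this oscillation is at most $\gamma_k+\frac14\sum_{l<k}\gamma_l^2$, whose $L^2$ norm is at most $\sqrt2\,\gamma(1+n\gamma)$.

By the chain rule, the divergence between the path laws is at most $n\gamma^2(1+n\gamma)^2/4$. Pinsker's inequality and a maximal coupling finish the proof. ∎

### 6.2 Proof of Theorem 3.1

We first compute a transition of Algorithm 2.2. Given $X_{n+1}=x$, put
$$y=e^{c_n},\qquad y'=y+tf(x),\qquad \tau(t)=\sum_i\log(y_i'/y_i).$$
Then $\tau$ is an increasing bijection of $[0,\infty)$, $\tau(T_{n+1})$ is exponential with rate $a$, and $r_j(x,\log y')=f_j(x)/(y'_j\tau'(t))$. Hence $(T_{n+1},I_{n+1})$ has density
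$$k(t,j)=\frac{af_j(x)}{y_j'}\prod_i\Big(\frac{y_i}{y'_i}\Big)^a. \tag{5}$$

Now run Algorithm 2.1 and write $s_n=e^{-b_n}$. With independent standard exponentials $\xi_n$, *define*
$$T_{n+1}=\frac{\xi_{n+1}}{\langle s_n,f(X_{n+1})\rangle},\qquad e^{c_{n+1}}=e^{c_n}+T_{n+1}f(X_{n+1}). \tag{6}$$
Let $g_{\alpha,y}$ be the gamma density with shape $\alpha$ and rate $y$. We prove by induction that, given $\mathcal G_n$, the vector $s_n$ has density $\prod_ig_{a,y_i}(s_i)$, where $y=e^{c_n}$. This holds for $n=0$ by the choice of $b_0$.

Assume it for $n$. Given $\mathcal G_n$ and $s_n$, the variable $X_{n+1}$ has law $P_{I_n}(X_n,\cdot)$. Conditioning further on $X_{n+1}=x$ therefore leaves the law of $s_n$ unchanged. The conditional density of $(s_n,T_{n+1},I_{n+1})$ at $(s,t,j)$ is then
$$s_jf_j(x)\,e^{-t\langle s,f(x)\rangle}\prod_ig_{a,y_i}(s_i)\;=\;k(t,j)\;g_{a+1,y_j'}(s_j)\prod_{i\ne j}g_{a,y_i'}(s_i).$$
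Integrating out $s$ gives (5), so the process defined by (6) makes a transition of Algorithm 2.2.

The identity also gives the law of $s_n$ given $\mathcal G_{n+1}$. Its coordinates are independent gamma variables with rates $y'_i$. The shape is $a+1$ at $j=I_{n+1}$ and $a$ elsewhere.

Step 3 of Algorithm 2.1 multiplies coordinate $j$ by $e^{-\gamma_n}$, which is $\mathrm{Beta}(a,1)$ and independent of $(\mathcal G_{n+1},s_n)$. The product of independent $\mathrm{Beta}(a,1)$ and $\mathrm{Gamma}(a+1,y'_j)$ variables is $\mathrm{Gamma}(a,y'_j)$. This completes the induction. ∎

### 6.3 Proof of Theorem 3.2

Write $u=b-z$, $\bar u=d^{-1}\sum_iu(i)$ and $r^*=r(\cdot,z)=\ell/d$. Since $\int r_i^*\bar p\,d\lambda=1/d$,
$$\mathcal R(b)=\bar u+\int\log\Big(\sum_ir_i^*e^{-u(i)}\Big)\bar p\,d\lambda,\qquad \partial_j\mathcal R(b)=\frac1d-\int r_j(\cdot,b)\,\bar p\,d\lambda. \tag{7}$$
The Hessian $\int(\operatorname{diag}r-rr^\top)\bar p\,d\lambda$ is positive definite on $V$. So $\mathcal R$ is strictly convex on $V$, with minimum $0$ at $z$. It therefore grows at least linearly, so $\nu$ can be normalized and has all moments.

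**Part 1.** Under (A1), $Y_n=([b_n],I_n)$ is a Markov chain. Its label moves from $i$ to $j$ with probability
$$K_b(i,j)=\int r_j(\cdot,b)\,p_i\,d\lambda>0 .$$
Let $Y_0\sim\nu\otimes U$. By (7), $\Pr(I_1=j\mid [b_0])=1/d-\partial_j\mathcal R(b_0)$. Up to the normalizing constant of $\nu$, the density of $Y_1$ at $(b,j)$ is
$$\int_0^\infty ae^{-at}\Big(\frac1d-\partial_j\mathcal R(b-te_j)\Big)e^{-A\mathcal R(b-te_j)}dt=\frac1d\Big[-e^{-at-A\mathcal R(b-te_j)}\Big]_0^\infty=\frac1d\,e^{-A\mathcal R(b)} .$$
So $\nu\otimes U$ is invariant.

Every sequence of labels and positive steps has positive density. Hence, from any state and for every $n\ge d$, the law of $Y_n$ charges every set of positive $\nu\otimes U$ measure. An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every state (Roberts and Rosenthal, 2004, Theorem 4).

It remains to remove the exceptional null set. As long as $j$ has not been drawn, only the other weights increase, so $K_{b_n}(i,j)\ge K_{b_0}(i,j)>0$. Every label is therefore eventually drawn. On the event that all labels have been drawn by time $n$, the law of $Y_n$ is absolutely continuous. Convergence thus holds from every state.

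**Part 2.** We use two standard facts about $D\sim\mathcal D$.

* **(D1)** Let $X\sim\bar p\lambda$ and $W\sim\mathrm{Beta}(1,A)$ be independent of each other and of $D$. Put $D'=(1-W)D+W\delta_X$. Then $(D',X)$ has law $\mathcal D(dD')D'(dx)$ (Ferguson, 1973; Sethuraman, 1994).
* **(D2)** If $g$ is bounded away from $0$ and $\infty$, then $\mathbb E\,D(g)^{-A}=\exp(-A\int\bar p\log g\,d\lambda)$ (Cifarelli and Regazzini, 1990).

For $y\in(0,\infty)^d$, the gamma integral followed by integration along $\mathbb R\mathbf 1$ gives
$$\prod_iy_i^{-a}\ \propto\ \int_{\mathbb R^d}e^{-A\bar u-\langle y,e^{-u}\rangle}du\ \propto\ \int_Ve^{-A\bar u}\langle y,e^{-u}\rangle^{-A}du. \tag{8}$$
Put $F(D)=\prod_iD(\ell_i)^{-a}$. Take $y=D(\ell)$ in (8), and apply (D2) to $g=\sum_ie^{-u(i)}\ell_i$. By (7), $\int F\,d\mathcal D$ is a constant multiple of $\int_Ve^{-A\mathcal R}$, which is finite. So $\Pi$ can be normalized.

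In equilibrium, $e^{c_n(i)}=\eta_n(f_i)$ for all $n$. The algorithm commutes with rescaling $\eta_n$, so $(D_n,I_n)$ is a Markov chain.

Consider the first step, given $D_0=D$ and $X_1=x$. Define $w$ by $1+t\bar p(x)=1/(1-w)$. Then $T_1=t$ corresponds to the stick-breaking move
$$D_1=D'=(1-w)D+w\delta_x,$$
and
$$y_i=e^{z(i)}D(\ell_i),\qquad y_i'=\frac{e^{z(i)}D'(\ell_i)}{1-w},\qquad dt=\frac{dw}{(1-w)^2\,\bar p(x)} .$$
Substituting in (5),
$$k(t,j)\,dt=\frac{F(D')}{F(D)}\cdot\frac{\ell_j(x)}{d\,D'(\ell_j)}\cdot A(1-w)^{A-1}dw .$$
Since $I_0$ is uniform and independent of $D_0$, the variable $X_1$ has density $\bar p$ and is independent of $D_0$. The factor $F(D)$ cancels against the density of $\Pi$. By (D1), the law of $(D_1,I_1,X_1)$ is therefore
$$\Pi(dD')\cdot\frac1d\cdot\frac{\ell_j(x)\,D'(dx)}{D'(\ell_j)}. \tag{9}$$
Integrating out $x$ gives $\Pi\otimes U$, which proves stationarity.

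By Theorem 3.1, the coupled plain weights $[b_n]$ have the law of $[c_n-\log G]$. This law does not depend on $n$, so by Part 1 it is $\nu$.

**Part 3.** Use (6) to construct both the given run and an equilibrium run, which we mark with a star. Fix $\varepsilon>0$. By Part 1, for some $n_0$ the underlying plain chains can be coupled so that $Y_{n_0}=Y^*_{n_0}$ with probability at least $1-\varepsilon$.

On that event, drive them with the same random variables afterwards. Then there is a random $\sigma$ such that $b_n-b_n^*=\sigma\mathbf 1$ and $T_{n+1}=e^\sigma T^*_{n+1}$ for all $n\ge n_0$. Consequently
$$\eta_n-e^\sigma\eta_n^*\qquad\text{and}\qquad e^{c_n}-e^\sigma e^{c_n^*}$$
do not depend on $n\ge n_0$.

The sequence $[c_n^*]$ is stationary and $\sum_ic_n^*(i)\to\infty$. So each $c_n^*(i)$, and hence $\eta_n^*(\bar p)$, tends to infinity in probability. For $g\in L^1(\bar p\lambda)$, the stationary variables $D_n^*(|g|)$ are almost surely finite, because $\Pi\ll\mathcal D$.

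It follows that, on the coupling event, $\operatorname{osc}(c_n-c_n^*)\to0$ and $D_n(g)-D_n^*(g)\to0$ in probability. Since $[c_n^*-z]=[\log D_n^*(\ell)]$ and $\varepsilon$ is arbitrary, Part 3 follows. ∎

### 6.4 Proof of Theorem 3.3

For $0<t<1$, convexity gives $\mathcal R(z+tu)\le t\mathcal R(z+u)$. A change of scale on $V$ then yields
$$\nu\big(e^{(1-t)A\mathcal R}\big)\le t^{-(d-1)}. \tag{10}$$
Applying Jensen's inequality and letting $t\uparrow1$ gives $\nu(\mathcal R)\le(d-1)/A$.

By stationarity, it suffices to prove (4) for $n=1$. With $u=c-z$, define
$$h(c,x)=-\bar u-\log\sum_ir_i^*(x)e^{-u(i)} .$$
Then $|h|\le\operatorname{osc}(u)$, which is integrable in equilibrium by Theorem 3.2(2) and Jensen's inequality.

As $X_1\sim\bar p\lambda$ is independent of $c_0$, (7) gives
$$\mathbb E\,h(c_0,X_1)=-\mathbb E\,\mathcal R(c_0).$$

Next, for every $j$,
$$h(c,x)=u(j)-\bar u+\log\frac{r_j(x,c)}{r_j^*(x)} .$$
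Take $(c,x,j)=(c_1,X_1,I_1)$. The term $u(j)-\bar u$ has mean zero, because $I_1$ is uniform and independent of $[c_1]$. The logarithm has nonnegative mean, because $I_1\sim r(X_1,c_1)$ given $(X_1,c_1)$. So $\mathbb E\,h(c_1,X_1)\ge0$.

Along the flow $\dot c=r(x,c)$ we have $\dot h=\sum_ir_i^2-1/d$. Since $\gamma_0$ is exponential, $\mathbb E\int_0^{\gamma_0}\phi(t)\,dt=\gamma\,\mathbb E\,\phi(\gamma_0)$ for bounded $\phi$. Therefore
$$\mathbb E\,\mathcal R(c_1)=\mathbb E\,\mathcal R(c_0)\le\mathbb E\big[h(c_1,X_1)-h(c_0,X_1)\big]=\gamma\Big(\mathbb E\sum_ir_i(X_1,c_1)^2-\frac1d\Big).$$

Finally, put $q_i=f_i/\eta_1(f_i)$. By (9), the law of $X_1$ given $D_1$ is $d^{-1}\sum_iq_i\,\eta_1$, and $r_i(\cdot,c_1)=q_i/\sum_jq_j$. Hence
$$\mathbb E\sum_ir_i^2\le\mathbb E\max_ir_i=\frac1d\,\mathbb E\int\max_iq_i\,d\eta_1\le\frac{\mathcal S}d .\qquad∎$$

### 6.5 Proof of Theorem 3.4

Call a quantity *polynomial* if it is at most $(L/\varepsilon)^C$ for a universal $C$. Let $\mathsf P$ be the kernel of $Y_n$, let $\hat\nu=\nu\otimes U$, and put $\phi(S)=\int_S\mathsf P(y,S^c)\,\hat\nu(dy)$. We use two results of Lovász and Simonovits (1993); for the first, see also Dyer and Frieze (1991).

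* **Isoperimetry.** Let a convex body of diameter at most $\Delta$, in some norm, be partitioned into $\Omega^+,\Omega^-,\Omega^0$, where $\Omega^+$ and $\Omega^-$ are at distance at least $\delta$. Every measure $\nu$ with a log-concave density satisfies $\nu(\Omega^0)\ge(\delta/\Delta)\min\{\nu(\Omega^+),\nu(\Omega^-)\}$.
* **Conductance.** Consider a lazy chain, not necessarily reversible, with atomless invariant law $\hat\nu$, and let $0<s<1/2$. Suppose the stationary flow out of $S$ is at least $\Phi(\hat\nu(S)-s)$ whenever $s<\hat\nu(S)\le1/2$. From an initial law at most $M\hat\nu$, the total variation distance after $k$ steps is at most $Ms+M(1-\Phi^2/2)^k$.

**Step 1: initial law and tails.** Let $\mathcal R_0(b)=\bar b+\log(d^{-1}\sum_ie^{-b(i)})$. By (7) and (A2), $\mathcal R-\mathcal R_0$ takes values in an interval of length $B$. Both functions have minimum zero, so $|\mathcal R-\mathcal R_0|\le B$.

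The computation in (8) with $y=\mathbf 1$ shows that $[-\log G]$ has density proportional to $e^{-A\mathcal R_0}$. Hence the law of $Y_0$, and so of every $Y_k$, is at most $M\hat\nu$, where $M=de^{AB}$. Put $s=\varepsilon/(4M)$.

For $t\ge1$, let $\Omega=\{\mathcal R\le t\}$, a convex body in $V$. From (10), $A\ge2$ and $\mathcal R_0(b)\ge\operatorname{osc}(b)/d-\log d$, we obtain
$$\nu(\Omega^c)\le2^de^{-t},\qquad\operatorname{osc}(b)\le R:=d(t+B+\log d)\quad\text{on }\Omega. \tag{11}$$

**Step 2: all labels are drawn quickly.** Choose an integer $N\ge64$ such that, with $v=\log(16N(d+1))$,
$$\gamma N/2>d(2R+B+2v).$$
We can take $N$ bounded by a universal power of $Lt$. As $\log(1/s)$ is polynomial, we can then fix a polynomial $t$ such that
$$\nu(\Omega^c)\le\min\{s,\,1/(8N)\}.$$

Start the chain with weights in $\Omega$. We have $r_j(x,b)\le e^{B+\min b-b(j)}$ and $\Pr(\gamma_n>v)\le e^{-v}$. So, with probability at least $15/16$,
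$$b_n(I_{n+1})\le\min b_n+B+v\quad\text{and}\quad\gamma_n\le v\qquad\text{for all }n<N .$$
On this event $\operatorname{osc}(b_{n+1})\le\max\{\operatorname{osc}(b_n),B+2v\}$, so $\operatorname{osc}(b_N)\le R+B+2v$.

If, in addition, some label is missing from $I_1,\dots,I_N$, then every weight has increased by at most $2R+B+2v$. This forces $\sum_{n<N}\gamma_n<\gamma N/2$, which has probability at most $4/N\le1/16$ by Chebyshev's inequality. Thus all labels are drawn within $N$ steps with probability at least $7/8$.

**Step 3: nearby weights couple.** Put $\delta=1/(8(N+A))$. We claim that
$$\big\|\mathsf P^N((b,i),\cdot)-\mathsf P^N((b',i),\cdot)\big\|_{TV}\le\tfrac14\qquad\text{if }b\in\Omega\text{ and }\operatorname{osc}(b'-b)\le\delta. \tag{12}$$
Choose representatives with $b'=b+h$ and $0\le h\le\delta$. While the difference of the weights stays in $[0,\delta]^d$, we have $K_{b'_n}\ge e^{-\delta}K_{b_n}$. The next labels can then be made equal except with probability at most $\delta$.

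At the first draw of $j$, give the second chain the step $\gamma_n-h(j)$ if this is positive. Otherwise give it a fresh step and declare failure, which has probability at most $a\delta$. By lack of memory, the second step has the correct law. At later draws of $j$, use equal steps.

If no failure occurs, the chains coincide once all labels have been drawn. They therefore differ at time $N$ with probability at most $1/8+N\delta+A\delta=1/4$.

**Step 4: conductance.** Let $s<\hat\nu(S)\le1/2$ and $g=\mathsf P^N\mathbf 1_S$. By stationarity,
$$\|g-\mathbf 1_S\|_{L^1(\hat\nu)}=\Pr\big(\mathbf 1_S(Y_0)\ne\mathbf 1_S(Y_N)\big)\le2N\phi(S).$$
For each $i$, split $\Omega$ into $\Omega_i^+=\{g(\cdot,i)\ge2/3\}$, $\Omega_i^-=\{g(\cdot,i)\le1/3\}$ and the remainder $\Omega_i^0$. Then $d^{-1}\sum_i\nu(\Omega_i^0)\le6N\phi(S)$. By (12), $\Omega_i^+$ and $\Omega_i^-$ are at distance at least $\delta$. Isoperimetry gives
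$$\min\{\nu(\Omega_i^+),\nu(\Omega_i^-)\}\le(2R/\delta)\,\nu(\Omega_i^0).$$

Let $J=\{i:\nu(\Omega_i^+)\ge\nu(\Omega_i^-)\}$ and $S'=V\times J$. Take $(b,i)\in S\triangle S'$ with $b\in\Omega$. Either $b$ lies in the smaller of $\Omega_i^\pm$, or $|g-\mathbf 1_S|\ge1/3$ at $(b,i)$. Hence
$$\hat\nu(S\triangle S')\le\nu(\Omega^c)+Q\,\phi(S),\qquad Q=6N(1+2R/\delta). \tag{13}$$

If $J$ is empty or contains every label, the left side of (13) is at least $\hat\nu(S)$. Then $\phi(S)\ge(\hat\nu(S)-s)/Q$.

Otherwise, by Step 2, the stationary chain visits both $S'$ and its complement within $N$ steps with probability at least $1/2$. So $\phi(S')\ge1/(4N)$. Since $\phi(S)\ge\phi(S')-\hat\nu(S\triangle S')$, (13) gives $\phi(S)\ge1/(8N(1+Q))$.

In both cases, the lazy kernel $\tilde{\mathsf P}=(\mathrm{Id}+\mathsf P)/2$ satisfies the conductance hypothesis with $\Phi=1/(16N(1+Q))$.

**Step 5: conclusion.** Let $\rho_n=n^{-1}\sum_{k<n}\mathrm{Law}(Y_k)$, so that $\rho_n\le M\hat\nu$. Both $1/\Phi$ and $\log M$ are polynomial. Hence $\|\rho_n\tilde{\mathsf P}^k-\hat\nu\|_{TV}\le\varepsilon/2$ for a polynomial $k$. By telescoping, $\|\rho_n\tilde{\mathsf P}^k-\rho_n\|_{TV}\le k/n$. The first assertion follows for $n\ge2k/\varepsilon$.

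For the second, truncate $\mathcal R$ at a level $t'\ge1$. Remark 3.1(1), Theorem 3.3 and the tail bound in (11) give
$$\frac1n\sum_{k<n}\mathbb E\,\mathcal R(c_k)\le\rho_n(\mathcal R)\le\frac{d-1}A+t'\varepsilon+M2^de^{-t'} .$$
Take $t'=\log(2^{d+1}MA)$ and $\varepsilon=1/(2At')$. The right side equals $d/A=\gamma$, and $1/\varepsilon$ is bounded by a universal power of $L$. ∎
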